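# Rounding convex bodies by a random simplex

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $S$ be the convex hull of $d+1$ uniform random points of a convex body $K\subseteq\mathbb R^d$. We prove that the factor by which $S$ must be blown up to cover $K$ is of order $d$ times the mean width of $K$ in isotropic position. It therefore lies between $d^{3/2}$ and $d^{3/2}\sqrt{\log d}$. Its asymptotic distribution is the same as for Gaussian points. The proof rests on a second result: in every isotropic convex body, the normal of the hyperplane through $d$ random points is uniformly distributed up to an error $O(d^{-1/2})$ in total variation.

*Keywords:* Convex bodies, uniform distribution, rounding, random simplices, random hyperplanes

## 1. Introduction

Let $K\subseteq\mathbb R^d$, $d\ge2$, be a convex body, let $X_1,\dots,X_{d+1}$ be independent uniform points of $K$, and let $S$ be their convex hull. We call

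$$\alpha(K,S):=\min\{\alpha>0: K\text{ is contained in a translate of }\alpha S\}$$

the *blow-up factor* of $S$. It is affinely invariant, so we may assume that $K$ is *isotropic*, i.e. that $X_1$ has mean $0$ and covariance matrix $I$. With $\sigma$ the uniform distribution on the unit sphere, put

$$h_K(\theta):=\max_{x\in K}\langle\theta,x\rangle,\qquad w(K):=\int h_K\,d\sigma .$$

For isotropic $K$ one has $c\sqrt d\le w(K)\le C\sqrt{d\log d}$. The lower bound follows from the slicing theorem [14], and the upper bound is due to Bizeul [2].

The blow-up factor appears in Kern's paper [12] on learning convex bodies from uniform examples. Kern observes that an affine map which rounds the unknown body can itself be found from examples: draw $d+1$ points, blow their convex hull up by $4d^2$, and start again if the result misses too much of $K$. His sketch bounds the success probability of one attempt from below by $(4d^2)^{-d}$.

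For well chosen vertices a factor $d+2$ suffices [15]. What factor does a *typical* random simplex need? This does not seem to have been asked. In Section 2 we show that, for every $K$,

$$\alpha(K,S)\ \text{ is of order }\ d\cdot w(K)$$

in probability. We also obtain limit laws. There is one positive random variable $\Lambda$ such that $\alpha(K,S)$ is asymptotically distributed as

$$d^{3/2}\Lambda,\qquad \sqrt{6/\pi}\;d^{3/2}\Lambda,\qquad \sqrt{2\log d}\;d^{3/2}\Lambda$$

for the ball, the cube and the simplex, respectively. Even when $S$ is blown up about its centroid, a factor $d^{3/2+\varepsilon}$ suffices. So in high dimension Kern's first attempt succeeds with probability tending to one.

The difficulty is that an isotropic body can have width of order $d$ in some directions. We must show that the facets of $S$ do not favour these. In fact they favour no directions at all: if $\theta$ is the unit normal of a facet, taken with a random sign, then

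$$|\mathbb P(\theta\in A)-\sigma(A)|\le C/\sqrt d\quad\text{for every Borel set }A. \tag{1.1}$$

The idea is to treat codimension two first. There the density of the normal plane is exactly the determinant of a moment matrix, and this matrix is controlled by the angle between just two random points.

The closest earlier work is that of Nguyen and Vu [17] on hyperplanes spanned by vectors with independent subgaussian coordinates. They show that particular statistics of the normal, such as its extreme coordinates or the joint law of $d^{c}$ coordinates, behave as for a uniform vector. Their setting includes discrete distributions, for which (1.1) is false. Ours requires log-concavity, but it needs no independence of coordinates and covers all statistics at once. For matrices with independent log-concave columns there are sharp invertibility estimates [9,20]. These concern the heights of $S$ rather than the directions of its facets, and for general $K$ they do not lead below a factor $d^2$. Our passage from finitely many facets to all of them uses the sampling idea of Tao and Vu [19].

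## 2. The main result

Below, $C$ and $c$ are positive constants depending only on their subscripts, $\|\cdot\|_p$ is the $L^p$ norm, and $G$ is a standard Gaussian vector. For a random subspace $V$, we write $\mathrm{tv}(V)$ for the total variation distance between its law and the uniform (rotation invariant) law.

**Definition.** A random vector $Y$ in a $k$-dimensional Euclidean space is *normalized* if its law is log-concave and $\mathbb E\,YY^T=I$.

The mean $b=\mathbb EY$ need not vanish. Our main example is $Y=(X,1)\in\mathbb R^{d+1}$, with $X$ uniform in an isotropic body. Orthogonal projections of normalized vectors are normalized. A normalized vector has a density on the whole space or on a hyperplane missing $0$, so its direction $Y/|Y|$ has a density. We use three known facts.

**(F1)** $\operatorname{Var}q(Y)\le C\,\mathbb E|\nabla q(Y)|^2$ for smooth $q$. Since $Y$ has covariance at most $I$, this is the Kannan–Lovász–Simonovits conjecture, recently proved; see [1,3] and Section 3.

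**(F2)** $\|q(Y)\|_p\le C_p\|q(Y)\|_2$ for polynomials $q$ of degree at most two, and $\mathbb P(|\langle\theta,Y\rangle|\le t)\le Ct$ for unit vectors $\theta$ [5].

**(F3)** An isotropic log-concave density on $\mathbb R^n$ is at most $C^n$ [14]. Projecting $Y$ onto a hyperplane orthogonal to $b$ gives $\mathbb E|Y|^{-p}\le C_pk^{-p/2}$ for $k\ge p+2$.

In particular, if $|Y|^2=k(1+\delta)$ and $k\ge 2p+2$, then

$$\|\delta\|_p\le C_pk^{-1/2},\qquad \|(1+\delta)^{-1}\|_p\le C_p. \tag{2.1}$$

We begin with two lemmas on the angle $\varphi$ between independent copies $Y,Y'$ of a random vector in $\mathbb R^k$. For $1\le r\le k-2$ put

$$J_r(Y):=\mathbb E\sin^{-r}\varphi,\qquad \Delta_r(Y):=J_r(Y)/J_r(G)-1 .$$

For a subspace $F$, let $\sigma_F$ be the uniform distribution on the unit sphere of $F^\perp$.

**Lemma 2.1.** *Suppose the direction of $Y$ has density $f$ with respect to $\sigma$. Then a uniformly chosen $r$-dimensional subspace $V$ of $Y^\perp$ has density $Rf(F):=\int f\,d\sigma_F$ with respect to the uniform law. For uniform $F$, the variance of $Rf(F)$ is $\Delta_r(Y)$. Hence $\mathrm{tv}(V)\le\frac12\sqrt{\Delta_r(Y)}$.*

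**Proof.** Choose $F$ uniformly, and then $u,u'$ independently from $\sigma_F$. By invariance, $u$ is uniform and, given $u$, the space $F$ is uniform in $u^\perp$. Reweighting by $f(u)$ gives the first claim.

The pair $(u,u')$ is rotation invariant, and its angle has density proportional to $\sin^{k-r-2}\varphi$, compared with $\sin^{k-2}\varphi$ under $\sigma\otimes\sigma$. Thus, for $g\ge0$,

$$\mathbb E\iint g\,d\sigma_F\,d\sigma_F=\frac1{J_r(G)}\iint g\,\sin^{-r}\varphi\;d\sigma\,d\sigma. \tag{2.2}$$

Taking $g=f(u)f(u')$ gives $\mathbb E(Rf)^2=1+\Delta_r(Y)$. $\square$

The next proof uses a repeated Poincaré inequality, a device familiar from [4]. The near normality of $\langle Y,Y'\rangle$ was studied in [10].

**Lemma 2.2.** *If $Y$ is normalized in $\mathbb R^k$ and $k\ge C_r$, then $\Delta_r(Y)\le C_rk^{-3}$.*

**Proof.** Put $\rho=\cos\varphi$, $U=Y/|Y|$ and $Z=\langle Y,Y'\rangle$. By (F2) and (2.1), $\|Z\|_p\le C_p\sqrt k$ and $\|\rho\|_{12}\le Ck^{-1/2}$. Given $Y'$, the quantity $|Y|\sin\varphi$ is the length of a normalized vector in dimension $k-1$. So $\mathbb E\sin^{-2r}\varphi\le C_r$ by (F2), (F3) and Cauchy–Schwarz. Now

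$$\sin^{-r}\varphi=1+\tfrac r2\rho^2+\tfrac{r(r+2)}8\rho^4+O_r(\rho^6\sin^{-r}\varphi),$$

and the last term has expectation $O_r(k^{-3})$. As $G$ is also normalized and $J_r(G)\ge1$, it suffices to prove

$$\mathbb E\rho^2=k^{-1}+O(k^{-3}),\qquad \mathbb E\rho^4=3k^{-2}+O(k^{-3}). \tag{2.3}$$

We have $\mathbb E\rho^2-1/k=\|\mathbb E\,UU^T-I/k\|_{HS}^2$. Let $A$ be a symmetric traceless matrix with $\|A\|_{HS}=1$. Then $\langle AY,Y\rangle$ has mean $0$ and, by (F1), bounded variance. Therefore

$$\mathbb E\langle AU,U\rangle=k^{-1}\,\mathbb E\big[\langle AY,Y\rangle\big((1+\delta)^{-1}-1\big)\big]=O(k^{-3/2}),$$

which gives the first part of (2.3).

Next let $T=\mathbb EY^{\otimes4}-\mathbb EG^{\otimes4}$. For a symmetric 3-tensor $A$ with $\|A\|_{HS}=1$, put

$$q(y)=A(y,y,y)-3\sum_iA(e_i,e_i,y).$$

Then $\mathbb E\nabla q(Y)=0$ and $\mathbb E\|\nabla^2q(Y)\|_{HS}^2=36$. Two applications of (F1) give $\operatorname{Var}q(Y)\le C$. If $v$ is a unit vector orthogonal to $b$, then $\langle v,Y\rangle$ is centred, and so

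$$|\langle T,v\otimes A\rangle|=|\mathbb E\langle v,Y\rangle q(Y)|\le C .$$

Choose coordinates with $e_1,\dots,e_{k-1}\perp b$. The slices $T(e_i,\cdot,\cdot,\cdot)$, $i<k$, have bounded norm. By symmetry they account for all entries of $T$ except $T_{kkkk}$, which is bounded by (F2). Hence $\|T\|_{HS}^2\le Ck$ and

$$\mathbb EZ^4=\|\mathbb EY^{\otimes4}\|_{HS}^2=3k(k+2)+6\big(\mathbb E|Y|^4-k(k+2)\big)+\|T\|_{HS}^2=3k^2+O(k).$$

By (2.1), $k^4\rho^4=Z^4(1-2\delta-2\delta'+\zeta)$ with $\|\zeta\|_2\le C/k$, so $\mathbb EZ^4\zeta=O(k)$. The function $\mu(y)=\mathbb E\langle y,Y'\rangle^4$ satisfies $|\nabla\mu(y)|\le C|y|^3$, whence $\operatorname{Var}\mu(Y)\le Ck^3$. Thus $\mathbb EZ^4\delta=\operatorname{Cov}(\mu(Y),\delta)=O(k)$. This gives the second part of (2.3). $\square$

We now consider spans. Let $Y_1,\dots,Y_N$ be independent copies of a vector $Y$ in $\mathbb R^N$ whose direction has a density. Put

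$$V_k:=\operatorname{span}(Y_{k+1},\dots,Y_N)^\perp,$$

and let $P_k$ be the orthogonal projection onto this $k$-dimensional space. Thus $V_1$ is the normal line of a random hyperplane. The following result needs no convexity.

**Proposition 2.3.** *Let $N\ge4$ and $s:=(N-2)\sqrt{\Delta_2(Y)}$.*

(a) *For $2\le k\le N$, a uniformly chosen plane $V\subseteq V_k$ satisfies $\mathrm{tv}(V)\le s/2+6s^2$.*

(b) $\mathrm{tv}(V_1)\le7s$.

**Proof.** We may assume $s\le1$. Let $n=N-2$ and let $f$ be the density of the direction of $Y$. For a plane $F$, define a positive semidefinite operator on $F^\perp$ by

$$M=M(F):=n\int uu^Tf(u)\,d\sigma_F(u).$$

Take $n$ independent uniform unit vectors, and let $F$ be the plane orthogonal to them. By the Blaschke–Petkantschin formula [18, Theorem 7.2.1], their conditional density given $F$, with respect to $\sigma_F^{\otimes n}$, is proportional to $\det(u_1,\dots,u_n)^2$.

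Now give $j=N-k$ of the vectors the density $f$, and leave the others uniform. Their orthogonal complement is then distributed as $V$. So $V$ has density

$$c_N\int\det(u_1,\dots,u_n)^2f(u_1)\cdots f(u_j)\,d\sigma_F^{\otimes n}=e_j(M)\Big/\binom nj, \tag{2.4}$$

where $e_j(M)$ is the $j$th elementary symmetric function of the eigenvalues of $M$. Indeed, by the Cauchy–Binet formula the integral is a constant multiple of the coefficient of $t_1\cdots t_n$ in

$$\det\big((t_1+\dots+t_j)M+(t_{j+1}+\dots+t_n)I\big),$$

and the case $f=1$ fixes the constant. For $k=2$ the density is $\det M$. In general, Maclaurin's inequality shows that it is at least $(\det M)^{j/n}\ge\min(1,\det M)$. Thus, with $F$ uniform,

$$\mathrm{tv}(V)\le\mathbb E(1-\det M)_+ .$$

Put $\tau=\operatorname{tr}M-n=n(Rf-1)$ and $D=\|M-I\|_{HS}$. Lemma 2.1 gives $\mathbb E\tau=0$ and $\mathbb E\tau^2=s^2$. Taking $g=\langle u,u'\rangle^2f(u)f(u')$ in (2.2) gives

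$$\mathbb E\operatorname{tr}M^2=n^2\,\frac{J_2(Y)-1}{J_2(G)} .$$

For $Y=G$ this equals $n$, so in general it equals $n+s^2$. Hence $\mathbb ED^2=s^2$.

We claim that

$$\det M\ge1+\tau-4D^2-2|\tau|D. \tag{2.5}$$

For $D\le\frac12$, the inequality $\log(1+x)\ge x-x^2$ gives $\det M\ge e^{\tau-D^2}\ge1+\tau-D^2$. For $D>\frac12$, the right side of (2.5) is negative. So $\mathbb E(1-\det M)_+\le\mathbb E\tau_-+6s^2$, which proves (a).

For (b), note that $V_1=V_2\cap Y_2^\perp$. By (a), we may replace $V_2$ by a uniform plane at a cost of $s/2+6s^2$. The intersection then becomes a uniform line in $Y_2^\perp$. This is a uniform line in a uniform plane in $Y_2^\perp$, so Lemma 2.1 bounds its distance from the uniform law by $s/(2n)$. $\square$

Let $Y_1^*,\dots,Y_N^*$ be the dual basis, i.e. $\langle Y_i^*,Y_j\rangle=\delta_{ij}$. We write $G_i^*$ for these vectors when $Y=G$.

**Theorem 2.4.** *Let $Y$ be normalized in $\mathbb R^N$.*

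(a) *$\mathrm{tv}(V_1)$ and $\mathrm{tv}(V_2)$ are at most $C/\sqrt N$.*

(b) *Fix $m$ and let $N\to\infty$. Then, uniformly in $Y$, both $\mathrm{tv}(V_m)$ and the total variation distance between $(Y_1^*,\dots,Y_m^*)$ and $(G_1^*,\dots,G_m^*)$ tend to $0$.*

**Proof.** Part (a) follows from Proposition 2.3, since $s\le C/\sqrt N$ by Lemma 2.2. For (b), let $m\ge2$ and take any sequence of normalized vectors with $N\to\infty$.

For a subspace $V$, let $\gamma(V)$ be the total variation distance between the projection of $Y$ onto $V$ and a standard Gaussian vector in $V$. We first show that

$$\mathbb E\,\gamma(V_k)\to0\quad\text{for each fixed }k\ge2. \tag{2.6}$$

For a unit vector $\theta$ put

$$\epsilon(\theta)=\int_{\mathbb R}\big|\mathbb Ee^{it\langle\theta,Y\rangle}-e^{-t^2/2}\big|^2e^{-|t|}\,dt .$$

In probability, $|Y|^2/N\to1$ and $|Y-Y'|^2/N\to2$. Expanding the square, as in [7], gives $\int\epsilon\,d\sigma\to0$. By Proposition 2.3(a), a uniform unit vector of $V_k$ is within $o(1)$ of $\sigma$ in total variation. So the average of $\epsilon$ over the unit sphere of $V_k$ tends to $0$ in probability.

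Consider any sequence of normalized vectors in $\mathbb R^k$ for which this average tends to $0$. Their characteristic functions converge to the Gaussian one locally in measure. Being 1-Lipschitz, they converge everywhere. For log-concave laws, weak convergence to a law with a density implies convergence in total variation [6]. This proves (2.6).

Let $F_k$ be a uniformly chosen $m$-dimensional subspace of $V_k$. Given $V_k$, the vector $P_kY_k$ is normalized in $V_k$, and $V_{k-1}$ is its orthogonal complement there. By Lemmas 2.1 and 2.2, the laws of $F_{k-1}$ and $F_k$ differ by at most $C_mk^{-3/2}$ for $k\ge C_m$. Since $F_N$ is uniform, summation gives $\mathrm{tv}(F_k)\le C_mk^{-1/2}$.

The space $V_m$ is the complement of $P_kY_{m+1},\dots,P_kY_k$ in $V_k$. If these vectors were Gaussian, it would be distributed as $F_k$. Hence

$$\mathrm{tv}(V_m)\le C_mk^{-1/2}+k\,\mathbb E\gamma(V_k).$$

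Letting $N\to\infty$ and then $k\to\infty$ gives $\mathrm{tv}(V_m)\to0$.

Finally, $Y_1^*,\dots,Y_m^*$ is the basis of $V_m$ dual to $P_mY_1,\dots,P_mY_m$. So its distance from the Gaussian case is at most $\mathrm{tv}(V_m)+m\,\mathbb E\gamma(V_m)$. $\square$

For $Y=(X,1)$, the first $d$ coordinates of a vector spanning $V_1$ are normal to the affine hull of $X_2,\dots,X_{d+1}$. Thus part (a) proves (1.1).

Total variation says nothing about rare large values, so we also need moment bounds.

**Lemma 2.5.** *If $Y$ is normalized, $x\in\mathbb R^N$ and $p\ge1$ is an integer, then*

$$\mathbb E|P_kx|^{2p}\le\big(C\max(p,k)/N\big)^p|x|^{2p}.$$

**Proof.** Condition on $V_j$, and let $e\in V_j$ be a unit vector along $P_jx$. Then $|P_{j-1}x|^2=(1-\xi)|P_jx|^2$, where $\xi=\langle e,Y_j\rangle^2/|P_jY_j|^2$. For $j$ above an absolute constant $j_0$, (F2) and (2.1) give

$$\mathbb E\xi\ge j^{-1}-Cj^{-3/2},\qquad \mathbb E\xi^2\le Cj^{-2}.$$

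Since $(1-\xi)^p\le1-p\xi+p^2\xi^2/2$, we get

$$\mathbb E(1-\xi)^p\le\exp\big(-p/j+Cpj^{-3/2}+Cp^2j^{-2}\big).$$

Let $l=\max(p,k,j_0)$. The claim is trivial if $l\ge N$. Otherwise, multiply these bounds over $l<j\le N$ and use $|P_kx|\le|P_lx|$. $\square$

**Lemma 2.6.** *Let $Y$ be normalized. Let $L\subseteq\mathbb R^N$ contain $0$ and satisfy $\mathbb E\sup_{x\in L}\langle G,x\rangle\le\sqrt N$, and put $[y]:=\sup_{x\in L}|\langle y,x\rangle|$. Then, for integers $p\ge1$ and all $t\ge1$,*

$$\mathbb P\Big(\frac1N\sum_{i=1}^N[Y_i^*]^p>t^p\Big)\le C_pt^{-1/2}.$$

**Proof.** Talagrand's comparison theorem [21, Sections 8.5–8.6] states that if $\|\langle\theta,x\rangle\|_q\le a\sqrt q\,|x|$ for all $x$ and all $q\ge2$, then

$$\|[\theta]\|_q\le C_q\,a\,\mathbb E\sup_{x\in L}\langle G,x\rangle .$$

By Lemma 2.5, every random unit vector $\theta\in V_k$ therefore satisfies

$$\mathbb E[\theta]^q\le C_{k,q}. \tag{2.7}$$

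We have $Y_j^*=\theta_j/\langle\theta_j,Y_j\rangle$, where $\theta_j$ is a unit normal to the other vectors and is independent of $Y_j$. By (F2) and (2.7), $\mathbb P([Y_j^*]>t)\le C/t$. This settles the case $N\le m:=2p+1$. For $N>m$, it shows that $B:=1+\max_{j\le m}[Y_j^*]$ exceeds $t$ with probability at most $C_p/t$.

Let $(v_i)_{i>m}$ be the basis dual to $(Y_i)_{i>m}$ within their span. Pairing both sides with each $Y_l$ verifies that

$$Y_i^*=v_i-\sum_{j\le m}\langle v_i,Y_j\rangle Y_j^*\qquad(i>m).$$

Thus $[Y_i^*]\le Ba_i$, where $a_i=1$ for $i\le m$ and $a_i=[v_i]+\sum_{j\le m}|\langle v_i,Y_j\rangle|$ for $i>m$.

Now $v_i=PY_i/|PY_i|^2$, where $P$ projects onto the complement of the $Y_l$ with $l>m$, $l\ne i$. This complement is a copy of $V_{m+1}$ independent of $Y_i$. So (F3) gives $\mathbb E|v_i|^{2p}\le C_p$, and (2.7) applies to $v_i/|v_i|$. Moreover, $v_i$ is independent of $Y_1,\dots,Y_m$. Hence $\mathbb Ea_i^p\le C_p$.

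Consequently, each of $B$ and $(N^{-1}\sum a_i^p)^{1/p}$ exceeds $\sqrt t$ with probability at most $C_pt^{-1/2}$. $\square$

**Lemma 2.7.** *If $K$ is isotropic and $\eta>0$, then $\sigma\{h_K\le\eta\,w(K)\}\le C\eta$.*

**Proof.** Let $w=w(K)$ and assume $\eta\le\frac12$. The Blaschke–Santaló inequality and (F3) give

$$\int h_K^{-d}\,d\sigma\le\frac{\operatorname{vol}(B^d)}{\operatorname{vol}(K)}\le(C/\sqrt d)^d,$$

where $B^d$ is the unit ball. So $\int h_K^{-2}d\sigma\le C/d$, and the measure in question is at most $C\eta^2w^2/d$.

On the other hand, $K\subseteq(d+1)B^d$ by [11]. The Poincaré inequality on the sphere then gives $\operatorname{Var}h_K\le Cd$, so the measure is also at most $Cd/w^2$. Take the geometric mean of the two bounds. $\square$

We can now answer the question of Section 1. Let $\Lambda_N:=N^{-1}\sum_i|G_i^*|$, the average length of the rows of the inverse of an $N\times N$ Gaussian matrix.

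**Theorem 2.8.** *Let $K\subseteq\mathbb R^d$ be isotropic, let $w=w(K)$, and let $S$ be the convex hull of $d+1$ independent uniform points of $K$.*

(a) *For all $t\ge1$,*
$$\mathbb P\big(dw/t\le\alpha(K,S)\le t\,dw\big)\ge1-Ct^{-1/2}-Cd^{-1/2}.$$

(b) *Let $S'$ be the convex hull of $d+1$ independent standard Gaussian points. The Prokhorov distance between the laws of $\alpha(K,S)/(dw)$ and $\alpha(K,S')/(dw)$ tends to $0$ as $d\to\infty$, uniformly in $K$.*

(c) *$\Lambda_N$ converges in law to a random variable $\Lambda$ with $0<\Lambda<\infty$. Along any sequence of bodies with $\operatorname{diam}K=o(w\sqrt d)$, the ratio $\alpha(K,S)/(dw)$ converges in law to $\Lambda$.*

(d) *For fixed $\varepsilon>0$, blowing $S$ up about its centroid by $d^{3/2+\varepsilon}$ covers $K$ with probability $1-o(1)$, uniformly in $K$.*

**Proof.** Let $N=d+1$ and $Y_i=(X_i,1)$. The barycentric coordinates of $x$ with respect to $S$ are $\beta_i(x)=\langle Y_i^*,(x,1)\rangle$. The translates of $\alpha S$ are the sets $\{\beta_i\ge-t_i\text{ for all }i\}$ with $1+\sum t_i=\alpha$. Since $\sum\beta_i(0)=1$, we obtain the known formula (cf. [16])

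$$\alpha(K,S)=w\sum_{i=1}^NH(Y_i^*),\qquad H(y):=\frac1w\max_{x\in K}\langle-y,(x,0)\rangle .$$

Lemma 2.6 applies with $L=(K/w)\times\{0\}$, and $0\le H(y)\le[y]$. Put $A_m=m^{-1}\sum_{i\le m}H(Y_i^*)$, so that $\alpha(K,S)=NwA_N$.

(a) The upper bound is Lemma 2.6 with $p=1$. If $A_N\le1/t$, then at least half of its terms are at most $2/t$. Hence

$$\mathbb P(A_N\le1/t)\le2\,\mathbb P\big(H(Y_1^*)\le2/t\big).$$

Write $Y_1^*=\theta/\langle\theta,Y_1\rangle$ with a unit vector $\theta\in V_1$. The last event implies $|\langle\theta,Y_1\rangle|\ge\sqrt t$ or $\min_\pm H(\pm\theta)\le2/\sqrt t$. The first alternative has probability at most $1/t$. For the second, Theorem 2.4(a) lets us take $\theta$ uniform at a cost of $C/\sqrt d$. Its first $d$ coordinates then have a uniform direction, and have length at least $\frac12$ with probability $1-O(1/d)$. Now apply Lemma 2.7.

(b) The numbers $H(Y_i^*)$ are exchangeable. Given their multiset, $A_m$ is the mean of a sample drawn without replacement. It has conditional mean $A_N$ and conditional variance at most $(mN)^{-1}\sum_i[Y_i^*]^2$. Lemma 2.6 with $p=2$ and $t=m^{1/4}$, followed by Chebyshev's inequality, gives

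$$\mathbb P\big(|A_m-A_N|>m^{-1/8}\big)\le Cm^{-1/8}\qquad(m\le N). \tag{2.8}$$

This holds for $S'$ as well, because $(G,1)$ is normalized. For fixed $m$, Theorem 2.4(b) shows that the two laws of $A_m$ differ by $o(1)$. Let $d\to\infty$ and then $m\to\infty$.

(c) Apply the proof of (2.8) with $Y=G$, with $L$ the unit ball, and with $|\cdot|$ in place of $H$. Since $m^{-1}\sum_{i\le m}|G_i^*|$ has the law of $\Lambda_m$, the laws of the $\Lambda_N$ form a Cauchy sequence in the Prokhorov metric. So they have a finite limit $\Lambda$.

If $\operatorname{diam}K=o(w\sqrt d)$, the Poincaré inequality on the sphere shows that $H(\theta)\to1$ in probability for uniform $\theta$. By Theorem 2.4(b), $A_m$ then converges in law to $\Lambda_m$. By (2.8), $A_N$ converges in law to $\Lambda$. Part (a), applied to balls, shows that $\Lambda>0$.

(d) Let $z\in K$ be the centroid of $S$, so that $\beta_i(z)=1/N$. The blow-up about $z$ by a factor $\lambda$ is the set $\{\beta_i\ge(1-\lambda)/N\text{ for all }i\}$. For $x\in K$ we have $\beta_i(z)-\beta_i(x)\le2w[Y_i^*]$. So the blow-up covers $K$ once $\lambda\ge2Nw\max_i[Y_i^*]$. By Lemma 2.6, this maximum is at most $tN^{1/p}$ with probability at least $1-C_pt^{-1/2}$. Take $p>3/\varepsilon$ and $t=d^{\varepsilon/3}$, and recall that $w\le C\sqrt{d\log d}$. $\square$

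For the isotropic ball, cube and simplex, $w$ is asymptotic to $\sqrt d$, $\sqrt{6d/\pi}$ and $\sqrt{2d\log d}$. Their diameters are $O(\sqrt d)$, $O(\sqrt d)$ and $O(d)$. So part (c) gives the three laws stated in Section 1, and both ends of the range from $d^{3/2}$ to $d^{3/2}\sqrt{\log d}$ occur.

## 3. Remarks

The rate in Theorem 2.4(a) cannot be improved.

**Proposition 3.1.** *If $Y$ is uniform in $[-\sqrt3,\sqrt3]^N$ and $N$ is large, then $\mathrm{tv}(V_1)\ge c/\sqrt N$.*

**Proof.** We keep the notation of Proposition 2.3. Write $\det M=1+\tau+\zeta$. Since $\det M$ is a density, $\mathbb E\zeta=0$, and (2.5) gives $\mathbb E|\zeta|\le12s^2=O(1/N)$.

Let $\kappa_F$ be the density of the line $F\cap Y^\perp$ among the lines of a plane $F$. The pair $(V_1,V_2)$ has density

$$\kappa_F\det M=\kappa_F+\tau+\big(\tau(\kappa_F-1)+\zeta\kappa_F\big).$$

We have $\|\kappa_F-1\|_1\le2\gamma(F)$, which tends to $0$ in probability by (2.6) and Theorem 2.4(a). By Cauchy–Schwarz, the bracket has $L^1$ norm $o(N^{-1/2})$.

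Let $1+g$ be the density of a uniform line in $Y^\perp$. Averaging over the planes through a given line turns $\kappa_F$ into $1+g$ and $\tau$ into $ng$. Therefore

$$2\,\mathrm{tv}(V_1)=(N-1)\|g\|_1+o(N^{-1/2}).$$

Put $q(\theta)=\sum\theta_i^4-3/(N+2)$. Direct calculation shows that the mean of $q$ over the unit sphere of $u^\perp$ is $3q(u)/(N^2-1)$. For the cube, $N\,\mathbb Eq(Y/|Y|)\to\frac95-3$. So $|\int gq\,d\sigma|\ge cN^{-3}$.

The Poincaré inequality on the sphere and the equivalence of moments of polynomials give $\|q\|_4\le CN^{-3/2}$. Lemmas 2.1 and 2.2 give $\|g\|_2\le CN^{-3/2}$. Hölder's inequality $\int|gq|\,d\sigma\le\|g\|_1^{1/2}\|g\|_2^{1/2}\|q\|_4$ now yields $\|g\|_1\ge cN^{-3/2}$. $\square$

The recent result (F1) is needed only for the exact rate. With Klartag's earlier Poincaré constant $C\log k$ [13], the same proofs give Theorems 2.4 and 2.8, with an extra logarithmic factor in the error terms $N^{-1/2}$ and $d^{-1/2}$.

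The method also determines the least singular value $s_{\min}$ of the matrix with independent normalized columns $Y_1,\dots,Y_N$. The matrix $N^{-1}\sum_iY_i^*Y_i^{*T}$ has operator norm $1/(Ns_{\min}^2)$. The argument for (2.8) applies to it in the Hilbert–Schmidt norm, using Lemma 2.6 with $p=4$. Hence Edelman's Gaussian law [8],

$$\mathbb P\big(\sqrt N\,s_{\min}>t\big)\to e^{-t-t^2/2},$$

holds for every normalized $Y$. Tao and Vu [19] proved this for independent entries.

Two questions remain open. We have not found the exact order of the blow-up about the centroid, which Theorem 2.8 places between $dw(K)$ and $d^{3/2+o(1)}$. We also do not know whether Theorem 2.4 has a dual form. Any $d+2$ random points of $K$ satisfy a single affine dependence. Are its coefficients, normalized to length one, asymptotically uniform in total variation on the unit sphere of $\{\sum a_i=0\}$, whatever the body $K$?
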